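# Online submodular minimization with combinatorial constraints: regret bounds free of the approximation factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Jegelka and Bilmes showed that Follow-the-perturbed-leader, run on tractable α-approximations of non-decreasing submodular costs bounded by $M$, has average α-regret $O(\alpha mM/\sqrt T)$ on $m$ elements. We change the noise and obtain $O(M\sqrt{k\log m/T})$ under the same hypotheses, where $k$ is the largest size of a feasible set. If the offline solver accepts negative weights, or all feasible sets have equal size, the bound is $2M\sqrt{k(1+\ln(m/k))/T}\le 2M\sqrt{m/T}$. With the solver treated as an oracle, this is optimal up to an absolute constant among learners that evaluate the true costs at most $Q$ times, provided $\alpha\log(Q+T)\lesssim k\lesssim m/\alpha$ and $T\ge k\ln(m/k)$. We also remove the factor α from their bound for convex relaxations with cost-independent rounding.

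## 1 Introduction

Many combinatorial problems become hard to approximate when a sum of weights is replaced by a submodular cost [19]. Let $E$ be a set of $m$ elements, and let $\mathcal C\subseteq 2^E$ be a family of feasible sets, such as the cuts or spanning trees of a graph. Write $k=\max_{S\in\mathcal C}|S|\ge1$. A function $f$ on $2^E$ is submodular if the marginal cost $f(A\cup\{e\})-f(A)$ does not increase as $A\subseteq E\setminus\{e\}$ grows.

In the online problem, a learner picks $S_t\in\mathcal C$ in round $t$, pays $f_t(S_t)\in[0,M]$, and then gains access to $f_t$. The cost $f_t$ may depend on earlier rounds. Since the offline problem can only be approximated, performance is measured by the α-regret

$$R_\alpha(T)=\frac1T\Big(\sum_{t=1}^T f_t(S_t)-\alpha\min_{S\in\mathcal C}\sum_{t=1}^T f_t(S)\Big).$$

Jegelka and Bilmes [9, 10] gave two algorithms for non-decreasing submodular costs. One rounds the iterates of subgradient descent and has α-regret at most $\alpha M\sqrt{m/T}$ [9, Thm. 1]. The other runs Follow-the-perturbed-leader (FPL) on tractable surrogates $\hat f_t$ with $f_t\le\hat f_t\le\alpha f_t$. Its bound is $3\alpha mM/\sqrt T$ [9, Thm. 2]. Our main subject is this second theorem.

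**Earlier work and obstacles.** Without constraints, the rate $M\sqrt{m/T}$ follows from convexity of the Lovász extension [8, 10]. A solver for surrogates does not supply such a convex relaxation. The general reductions to approximation oracles [4, 7, 11] need linear costs. For modular surrogates on trees and matchings, the small-loss bound of Component Hedge [13] already yields the order we prove, but it also relies on linearity.

For nonlinear surrogates and arbitrary families, the closest results come from oracle-efficient learning. Generalized FPL [3], applied to the $\hat f_t$, again gives $O(\alpha mM/\sqrt T)$. Its small-loss refinement [22] remains linear in $m$ in the worst case, and the bound for Lipschitz losses in [18] grows like $m^{3/2}$. Two losses recur in such analyses. Any of the $m$ elements can cause a change of leader, and a change is charged at the scale of the surrogate, which may be $\alpha M$.

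**Approach.** We let the surrogates choose the leader, but measure the effect of a change in the true cost. By submodularity, this effect can be split among the elements with total weight $O(M)$, which avoids the union bound over elements. We then add each surrogate in small increments. The chance of a change is paid for by the growth of a potential, which removes α.

Section 2 proves the resulting bound, for a class of costs that also contains the non-monotone submodular functions. Section 3 gives the matching lower bound. Section 4 treats rounding.

### 1.1 Preliminaries

For $r\in\mathbb R^E$ let $r(S)=\sum_{e\in S}r_e$. Let $\chi_S$ be the indicator vector of $S$, and $x_+=\max\{x,0\}$.

Given a submodular $f$ and an ordering of $E$, the *greedy vector* $g$ assigns to each element its marginal cost over its predecessors. It satisfies $g(A)\le f(A)-f(\emptyset)$ for all $A$, with equality on prefixes. We use two further facts. Capping a non-decreasing submodular function at a constant preserves submodularity. The minimum of two submodular functions is submodular if their difference is monotone. See [14] for all three.

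Call $f:\mathcal C\to\mathbb R$ *$G$-certified* if every $S\in\mathcal C$ has weights $\gamma_e(S)\ge0$ with $\sum_e\gamma_e(S)\le G$ and

$$f(S)-f(S')\le\sum_{e\in S\triangle S'}\gamma_e(S)\qquad\text{for all }S'\in\mathcal C.\tag{1}$$

Such one-sided conditions come from concentration of measure [20]. The next lemma is a form of the self-bounding property of submodular functions [21].

**Lemma 1.** *A submodular $f:2^E\to[0,M]$ is $2M$-certified on every family. If $f$ is non-decreasing, it is $M$-certified, with $\gamma(S)$ supported on $S$.*

*Proof.* Take the greedy vector $g$ of an ordering that starts with $S$. Then
$$f(S)-f(S')\le g(S\setminus S')-g(S'\setminus S).$$
So (1) holds with $\gamma_e=(g_e)_+$ on $S$ and $\gamma_e=(-g_e)_+$ outside $S$. The weights on $S$ sum to $g(P)\le M$, where $P=\{e\in S:g_e>0\}$. With $B=\{e\notin S:g_e<0\}$, the other weights sum to
$$g(E\setminus B)-g(E)\le f(E\setminus B)-f(E)\le M.$$
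If $f$ is non-decreasing, then $B$ is empty. ∎

## 2 Perturbed leaders with Laplace noise

Let $\hat F_t=\sum_{\tau\le t}\hat f_\tau$, with $\hat F_0=0$. We use the two conditions of [9], and need the first only on feasible sets.

- **C1.** $f_t(S)\le\hat f_t(S)\le\alpha f_t(S)$ for all $t$ and all $S\in\mathcal C$.
- **C2.** For all $t\ge0$ and $r\in\mathbb R_+^E$, a solver returns a minimizer of $\hat F_t(S)+r(S)$ over $\mathcal C$.

We write (C2±) if the solver accepts every $r\in\mathbb R^E$. When all feasible sets have the same size, (C2) implies (C2±), by adding a constant to all weights.

> **Algorithm 1: Perturbed leader on surrogates.**
> Input: a density $p$ on $\mathbb R$.
> For $t=1,\dots,T$:
> 1. draw fresh independent $r_e\sim p$ for $e\in E$;
> 2. play $S_t=\arg\min_{S\in\mathcal C}\hat F_{t-1}(S)+r(S)$;
> 3. receive $f_t$ and form $\hat f_t$.

The algorithm calls the solver once per round. We use the Laplace density and a shifted, truncated version of it:

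$$p_{\pm}(z)=\tfrac\eta2\exp(-\eta|z|),\qquad p_+(z)=\tfrac{\eta}{2\alpha m}\exp\big(\eta\min\{z,2b-z\}\big)\ \text{ on }[0,2b],$$

where $b=\ln(1+\alpha m)/\eta$.

**Theorem 1.** *Let the costs be $G$-certified with values in $[0,M]$, and assume (C1).*

*(a) Under (C2±), let $W=k(1+\ln(m/k))$. Algorithm 1 with $p_\pm$ and $\eta=\sqrt{W/(GMT)}$ satisfies*
$$\mathbb E R_\alpha(T)\le2\sqrt{GMW/T}.$$

*(b) Under (C2), let $W=k\ln(1+\alpha m)$. Algorithm 1 with $p_+$ and $\eta=\sqrt{W/(2GMT)}$ satisfies*
$$\mathbb E R_\alpha(T)\le2\sqrt{2GMW/T}.$$

*Both bounds remain true if the benchmark $\alpha\min_S\sum_tf_t(S)$ is replaced by $\min_S\hat F_T(S)$.*

For non-decreasing submodular costs we have $G=M$, and (a) is at most $2M\sqrt{m/T}$. Dropping monotonicity costs a factor $\sqrt2$.

For non-decreasing submodular costs, the α inside the logarithm in (b) can be capped at $k$. If $\emptyset\in\mathcal C$, always play $\emptyset$. Otherwise, if $\alpha>k$, switch to the surrogates $\sum_{e\in S}f_t(\{e\})$. They satisfy (C1) with factor $k$, the solver for $t=0$ minimizes their perturbed sums, and $R_\alpha\le R_k$. Hence the hypotheses of [9, Thm. 2] alone give

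$$\mathbb E R_\alpha(T)\le 2M\sqrt{2k\ln(1+m^2)/T}.$$

As an example, consider source–sink cuts in a loopless directed graph with $n$ nodes and $m$ edges. Fix in advance a sequence of non-decreasing submodular edge costs with $f_t(\emptyset)=0$. We take the non-terminal nodes as ground set and describe a cut $\delta(X)$ by its source side $X$. An edge leaves the cut only if one of its ends changes sides. Assigning the weight of each edge from Lemma 1 to both ends therefore shows that $f_t(\delta(X))$ is $2M$-certified.

The surrogate of [9] that groups edges by their heads is

$$\hat f_t(X)=\sum_v\mathbf 1[v\notin X]\,\psi_v(X),\qquad\psi_v(X)=f_t(\{\text{edges from }X\text{ to }v\}).$$

In the term for $v$, adding $v$ has marginal $-\psi_v(X)$. Adding $u\ne v$ has marginal $\mathbf 1[v\notin X](\psi_v(X\cup\{u\})-\psi_v(X))$. Both are non-increasing in $X$. Thus $\hat f_t$ is submodular in $X$, and (C2±) holds in polynomial time [6]. The same is true when edges are grouped by tails.

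On a given cut, these two surrogates are at least the cost, and exceed it by at most a factor equal to the number of heads and of tails, respectively. These numbers sum to at most $n$. Choosing between the surrogates by one fair coin, as in [9], we get from the last sentence of Theorem 1

$$\mathbb E R_{n/2}(T)\le2M\sqrt{2n/T}.$$

The bound of [9] for the same factor $n/2$ is of order $nmM/\sqrt T$.

We turn to the proof. Both densities satisfy

$$p(z)\le\eta\min\{\Pr(r_e<z),\Pr(r_e>z)\}+\beta,\tag{2}$$

with $\beta=0$ for $p_\pm$ and $\beta=\eta/(2\alpha m)$ for $p_+$. For $F:\mathcal C\to\mathbb R$, the *leader of $F$* is the almost surely unique minimizer of $F+r$. Put
$$\Phi(F)=\mathbb E\min_{S\in\mathcal C}\big(F(S)+r(S)\big).$$

Exponential tails were used for linear costs in [12, 16], and smoothed potentials with hazard-rate conditions in [1]. Fixing all noise coordinates but one is the device of [8, 15].

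**Lemma 2.** *Assume (2). Let $f$ be $G$-certified, let $0\le f\le h\le H$ on $\mathcal C$, and let $X$ be the leader of an arbitrary $F$. Then*

$$\mathbb E f(X)\le(1+\eta G)\big(\Phi(F+h)-\Phi(F)\big)+2\beta mGH.$$

*Proof.* We first study one increment $u:\mathcal C\to[0,U]$. Let $X'$ be the leader of $F+u$ under the same noise. Fix $e$ and condition on all noise coordinates except $r_e$.

If all feasible sets contain $e$, or none does, then $e\notin X\triangle X'$. Otherwise let $S^+$ and $S^-$ minimize $F+r$ among the feasible sets with and without $e$. Neither depends on $r_e$. There is a threshold θ such that $X=S^+$ for $r_e<\theta$ and $X=S^-$ for $r_e>\theta$. The values of the two candidates differ by $|r_e-\theta|$.

If $e\in X\triangle X'$, then

$$(F+r)(X)+|r_e-\theta|\le(F+r)(X')\le(F+u+r)(X')\le(F+u+r)(X),$$

so $|r_e-\theta|\le u(X)$. By (2),

$$\Pr\big(\theta-u(S^+)\le r_e<\theta\big)\le u(S^+)\big(\eta\Pr(r_e<\theta)+\beta\big),$$
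$$\Pr\big(\theta<r_e\le\theta+u(S^-)\big)\le u(S^-)\big(\eta\Pr(r_e>\theta)+\beta\big).$$

Multiply these by $\gamma_e(S^+)$ and $\gamma_e(S^-)$, add them, and remove the conditioning. This gives

$$\mathbb E\big[\gamma_e(X)\mathbf 1[e\in X\triangle X']\big]\le\eta\,\mathbb E[\gamma_e(X)u(X)]+2\beta GU.$$

Summing over $e$ and using (1), we obtain

$$\mathbb Ef(X)-\mathbb Ef(X')\le\eta G\,\mathbb Eu(X)+2\beta mGU.\tag{3}$$

Now split $h$ into $N$ equal increments. Let $X_j$ be the leader of $F_j=F+jh/N$, and let $\Delta=\Phi(F+h)-\Phi(F)$. Evaluating $F_{j-1}+r$ at $X_j$ shows that
$$\Phi(F_j)-\Phi(F_{j-1})\ge\mathbb Eh(X_j)/N.$$
Hence $\frac1N\sum_{j=0}^{N-1}\mathbb Eh(X_j)\le\Delta+H/N$. Similarly, evaluating $F+r$ at $X_N$ shows that $\mathbb Ef(X_N)\le\mathbb Eh(X_N)\le\Delta$.

Apply (3) to $F_0,\dots,F_{N-1}$ with $u=h/N$ and $U=H/N$, and sum:

$$\mathbb Ef(X_0)\le\Delta+\eta G(\Delta+H/N)+2\beta mGH.$$

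Letting $N\to\infty$ proves the lemma. ∎

*Proof (Theorem 1).* Let $\ell_t$ be the expected value of $f_t(S_t)$ over the noise of round $t$, and let $L=\sum_t\ell_t\le MT$. Apply Lemma 2 with $F=\hat F_{t-1}$, $h=\hat f_t$ and $H=\alpha M$. The potentials telescope, so for every realized sequence of costs

$$L\le(1+\eta G)\big(\Phi(\hat F_T)-\Phi(0)\big)+2\beta mG\alpha MT.\tag{4}$$

For every $S\in\mathcal C$ we claim

$$\Phi(\hat F_T)-\Phi(0)\le\hat F_T(S)+\mathbb Er(S)-\mathbb E\min_{S'\in\mathcal C}r(S')\le\hat F_T(S)+W/\eta.\tag{5}$$

The first inequality is immediate. For the second in case (b), use $r\ge0$ and $\mathbb Er(S)\le kb=W/\eta$. In case (a) we have $\mathbb Er(S)=0$, and with $a=\ln(m/k)/\eta$,

$$\mathbb E\max_{S'}\big(-r(S')\big)\le ka+m\,\mathbb E(-r_e-a)_+=ka+\frac{k}{2\eta}\le\frac W\eta.$$

Divide (4) by $1+\eta G$, and use (5) together with $L-L/(1+\eta G)\le\eta GMT$. This yields

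$$L-\min_S\hat F_T(S)\le W/\eta+\eta GMT+2\beta mG\alpha MT.$$

The last term is $0$ in case (a) and $\eta GMT$ in case (b). Substitute η, divide by $T$, and take expectations. Finally, (C1) gives $\min_S\hat F_T(S)\le\alpha\min_S\sum_tf_t(S)$. ∎

## 3 A matching lower bound

For $\alpha>1$, a lower bound must restrict the learner. Exponential weights over all of $\mathcal C$, run on the true costs with a suitable constant rate, has total α-regret bounded independently of $T$. We therefore limit the number of evaluations of the true costs.

After round $t$ the learner receives the entire function $\hat f_t$, and its computation is unrestricted. In particular, it can solve (C2±) for free. Algorithm 1 runs in this model without evaluating any $f_t$.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $\alpha\ge1$, and let the positive integers $m,k,T,Q$ satisfy*

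$$c_2\,\alpha\ln(Q+T)\le k\le\frac{m}{c_2\,\alpha},\qquad T\ge k\ln(m/k).$$

*Then there is a family $\mathcal C$ of $k$-element sets such that every randomized learner making at most $Q$ value queries to the true costs has*

$$\mathbb ER_\alpha(T)\ge c_1M\sqrt{k\ln(m/k)/T}$$

*on some fixed sequence of non-decreasing submodular $f_t$ and $\hat f_t$. Here $f_t(E)=M$, and (C1) holds on all subsets of $E$.*

Thus Theorem 1(a) is tight uniformly in α on this range. For $Q$ and $T$ polynomial in $m$, the range includes factors α up to order $\sqrt{m/\log m}$.

The construction lowers a function on many nearly disjoint sets, following Balcan and Harvey [2]. It then hides one much cheaper set, following [5, 19]. The cheaper set must not be revealed through its overlaps with the others.

*Proof.* We take $c_2$ sufficiently large. Then $T$, $k/\alpha$ and $q/\alpha$ are large, where $q=\lfloor m/k\rfloor$. In particular $q\ge2^{20}$ and $k\ge3200$. We use the Chernoff bound $\Pr(Y\ge y)\le(3\,\mathbb EY/y)^y$ for a sum $Y$ of independent indicators.

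**The family.** Fix $k$ disjoint groups of $q$ elements, and let $s=\lfloor q^{k/1600}\rfloor$. Draw $s^2$ independent sets $A_i$, each consisting of one independent uniform element from every group. Two of them share at least $k/200$ elements with probability at most $(600/q)^{k/200}\le q^{-k/400}$. There are at most $s^4/2$ pairs, so with probability at least $1/2$,

$$|A_i\cap A_j|\le k/200\qquad\text{for all }i\ne j.\tag{6}$$

Independently, draw fair bits $\xi_{t,i}$. Split the indices into $s$ blocks of size $s$. The *winner* of a block is its first index that maximizes $\sum_t\xi_{t,i}$. Define

$$Z=\max_{|U|\le43k}\ \#\{\text{winners }i:\ |A_i\cap U|>k/(2\alpha)\}.$$

Given ξ, the winners' sets are independent. For fixed $U$, each has expected overlap at most $43k/q$ with $U$, so it is counted with probability at most $\rho=2^{-k/(2\alpha)}$. Therefore $\mathbb E2^Z\le2^m(1+\rho)^s$, and Jensen's inequality gives $\mathbb EZ\le m+2s\rho$.

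We can thus fix sets $A_i$ that satisfy (6) and $\mathbb E_\xi Z\le2m+4s\rho$. They form $\mathcal C$. Since $m\le2kq$ and $s\ge\frac12q\,2^{k/160}$,

$$\mathbb E_\xi Z/s\le8k\,2^{-k/160}+4\rho\le2^{-k/(200\alpha)}\le(Q+T)^{-2}.\tag{7}$$

**The surrogates.** Call $A_i$ *close* to $S$ if $|S\cap A_i|\ge k/4$. A set with $|S|\le5k$ has at most 39 close sets. Indeed, by (6), forty of them would force $|S|\ge10k-\binom{40}2k/200>5k$. Define

$$h_t(S)=|S|-\frac1{80}\sum_i\xi_{t,i}\big(|S\cap A_i|-k/2\big)_+ .$$

This function is submodular. Among sets of size at most $5k$, its marginals lie in $[1/2,1]$.

Let $\bar h_t(S)=\min\{2k,h_t(S)\}$ for $|S|\le5k$, and $\bar h_t(S)=2k$ otherwise. Then $\bar h_t$ is non-decreasing and equals $2k$ whenever $|S|\ge4k$. To see that it is submodular, consider the four sets obtained by adding a subset of $\{e,e'\}$ to $S$. If $|S|\ge4k$, all four values agree. Otherwise all four sets have size at most $5k$, where $\bar h_t$ is a capped non-decreasing submodular function.

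Put $\hat f_t=\min\{k,\bar h_t\}$. By (6),

$$\hat f_t(A_i)=h_t(A_i)=k-\xi_{t,i}\,k/160.\tag{8}$$

**The true costs.** Let $A$ be the winner's set in a uniformly random block, and define

$$f_t(S)=\min\big\{k,\ \bar h_t(S),\ \bar h_t(S\cup A)-(1-1/\alpha)\bar h_t(A)\big\}.$$

The last two terms are non-decreasing and submodular, and their difference is monotone. So $f_t$ is non-decreasing and submodular, with $f_t(\emptyset)=0$ and $f_t(E)=k=M$. The third term is at least $\bar h_t(S\cup A)/\alpha\ge\bar h_t(S)/\alpha$, which gives (C1) on all sets. Moreover,

$$\alpha f_t(A)=\hat f_t(A).\tag{9}$$

**When the two agree.** For $|S|<4k$, let $U(S)$ be the union of $S$ and its close sets, so that $|U(S)|\le43k$. We claim that $f_t(S)=\hat f_t(S)$ for all $t$, unless

$$|S|<4k\quad\text{and}\quad|A\cap U(S)|>k/(2\alpha).\tag{10}$$

If $\bar h_t(S\cup A)=2k$, the third term in $f_t(S)$ is at least $k$, and the claim holds. Otherwise $|S\cup A|<4k$, and $\bar h_t=h_t$ on both $S$ and $S\cup A$. Suppose that $w=|A\cap U(S)|\le k/(2\alpha)$.

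Adding $A$ to $S$ adds at least $k-w$ elements. The summand belonging to $A$ lowers $h_t$ by exactly $k-h_t(A)$. The summand of any other $A_i$ can change only if $|S\cap A_i|>k/2-k/200$. In that case $A_i$ is close to $S$, and its summand changes $h_t$ by at most $|A\cap A_i|/80\le w/80$. Hence

$$h_t(S\cup A)-h_t(S)\ge h_t(A)-w-\frac{39w}{80}\ge h_t(A)-\frac{3k}{4\alpha}\ge(1-1/\alpha)h_t(A).$$

So the third term in $f_t(S)$ is at least the second, which proves the claim.

**The regret.** First run the learner with $\hat f_t$ in place of $f_t$. This run does not depend on the random block. Since the bits of round $t$ are independent of $S_t$, its expected total loss is $Tk(1-1/320)$ by (8).

The run queries or plays at most $Q+T$ sets. Given ξ and the learner's coins, each of them satisfies (10) with probability at most $Z/s$. By (7), the probability that any does is at most $1/T$. If none does, the run on the true costs has the same answers, plays and losses. The expected true loss is therefore at least $Tk(1-1/320)-k$.

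For large $s$ and $T\ge3\ln s$, the maximum of $s$ independent $\mathrm{Bin}(T,1/2)$ variables has mean at least $T/2+c_0\sqrt{T\ln s}$, where $c_0>0$ is an absolute constant (see [17]). Here $T\ge k\ln q\ge1600\ln s$, so this applies. Comparing with $A$ and using (8) and (9), we get

$$T\,\mathbb ER_\alpha(T)\ge\frac{c_0k}{160}\sqrt{T\ln s}-k.$$

Since $M=k$ and $\ln s\ge k\ln(m/k)/3200$, the stated bound holds on average over ξ and the block. It therefore holds for some fixed choice of them. ∎

## 4 Convex relaxations and a flattened regularizer

The factor α can also be removed from the first bound of [9]. Let $K\subseteq[0,1]^E$ be a compact convex set that contains $\chi_S$ for all $S\in\mathcal C$. An *α-rounding* maps each $x\in K$ to a possibly random $S\in\mathcal C$ such that $\mathbb Ef(S)\le\alpha\tilde f(x)$ for every non-decreasing submodular $f$ with $f(\emptyset)=0$. Here $\tilde f$ is the Lovász extension. The map does not depend on $f$, since the learner rounds before seeing the cost.

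Let $z(x)=\min\{\alpha x,\mathbf 1\}$, taken coordinatewise. We use a convex regularizer that is constant in each coordinate above $1/\alpha$.

> **Algorithm 2: Rounded regularized leader.**
> Input: $\eta>0$.
> For $t=1,\dots,T$:
> 1. let $x_t$ minimize $J_t(x)=\alpha\sum_{\tau<t}g_\tau\cdot x+\|\mathbf 1-z(x)\|^2/(2\eta)$ over $K$;
> 2. round $x_t$ and play the result $S_t$;
> 3. let $g_t$ be the greedy vector of $f_t$ for an ordering by decreasing $x_t$.

**Theorem 3.** *Given an α-rounding and non-decreasing submodular costs with $f_t(\emptyset)=0$ and $f_t(E)\le M$, Algorithm 2 with $\eta=\sqrt m/(M\sqrt T)$ satisfies $\mathbb ER_\alpha(T)\le M\sqrt{m/T}$.*

*Proof.* Write $z_t=z(x_t)$, and let $B_e$ consist of $e$ and its successors in the ordering of round $t$. The set $S_t$ lies in the prefix ending at its last element, so
$$f_t(S_t)\le\sum_eg_{t,e}\mathbf 1[S_t\cap B_e\ne\emptyset].$$
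Each indicator is non-decreasing and submodular, and its Lovász extension at $x_t$ equals $x_{t,e}$. Over the rounding in round $t$, its mean is thus at most $z_{t,e}$. Hence the mean of $f_t(S_t)$ is at most $g_t\cdot z_t$.

The function $\varphi(y)=(1-y)_+^2/2$ is convex, with the 1-Lipschitz derivative $\min\{y,1\}-1$. It follows that
$$\varphi(y')-\varphi(y)-\varphi'(y)(y'-y)\ge\tfrac12\big(\varphi'(y')-\varphi'(y)\big)^2.$$
Together with first-order optimality of $x_t$, this gives

$$J_{t+1}(x_{t+1})-J_t(x_t)\ge\alpha g_t\cdot x_{t+1}+\frac{\|z_{t+1}-z_t\|^2}{2\eta}\ge g_t\cdot z_t-\frac{\eta M^2}2.$$

The last step uses $g_t\ge0$, $\alpha x_{t+1}\ge z_{t+1}$, and $\|g_t\|\le g_t(E)\le M$.

Sum over $t$. We have $J_1\ge0$, and $J_{T+1}(x_{T+1})\le\alpha\sum_tf_t(S)+m/(2\eta)$ for every $S\in\mathcal C$. The expected total α-regret is thus at most $m/(2\eta)+\eta M^2T/2=M\sqrt{mT}$. ∎

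## 5 Conclusion

For non-decreasing submodular costs, in both settings of Jegelka and Bilmes, the approximation factor need only multiply the benchmark. For surrogates whose solver accepts signed weights, the optimal rate is $M\sqrt{k\log(m/k)/T}$ in the model and range of Theorem 2, and one solver call per round attains it.

Two gaps remain. If the solver accepts only nonnegative weights and the feasible sets vary in size, our bound has $\log m$ in place of $1+\log(m/k)$. In addition, the lower bound treats the solver as an oracle, so particular families and surrogates may allow faster rates.
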